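\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{A Memory Dichotomy for the Bayesian Bootstrap\\ for Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what one draw from the Bayesian bootstrap for mixture models of Cui and Walker says about the observations that were imputed to produce it. For the ordinary Bayesian bootstrap they are i.i.d.\ given the draw. For mixtures the answer depends on the support of the starting distribution. If the support is finite, the observations are asymptotically i.i.d.\ given the draw, in total variation, and for the normal kernel this remains true when the atoms are moved. If the support has a limit point, the draw determines every observation and their order. We prove this for a wide class of exponential family kernels, including the normal, exponential and Poisson, with an extension to vector parameters. We also connect the two cases: with a normal kernel and $r$ fixed atoms in a bounded interval, the draw locates each observation to within $(\log r)^{-(1/2-o(1))r}$.
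\end{abstract}

\section{Introduction}

The Bayesian bootstrap (BB) of \cite{Rubin} can be run by extending the observed sample indefinitely with a P\'olya urn and reporting the limit $F_\infty$ of the empirical distributions. By \cite{BM}, the imputed values are i.i.d.\ from $F_\infty$ once $F_\infty$ is given. So $F_\infty$ behaves as a parameter should. It describes the population and says nothing further about any individual.

Cui and Walker \cite{CW} carry this scheme over to a mixture density $\int k(y\mid\theta)\,dG(\theta)$. Their Bayesian bootstrap for mixture models (BBM) starts from an estimate of $G$, repeatedly samples from the current mixture and takes a gradient step, and reports the limit $G_\infty$. Two kinds of start are used. One is the nonparametric maximum likelihood estimator (NPMLE), which has finitely many atoms. The other is a continuous estimate obtained from the Newton algorithm \cite{NZ}. In both cases the imputed sequence is asymptotically exchangeable.

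Our aim is to find out how the imputed observations are distributed given $G_\infty$. The two starts turn out to be at opposite extremes. From a finite start the property of the BB is recovered in the limit (Theorem~\ref{thm:finite}). From a continuous start the conditional law is a point mass: the whole infinite sequence, together with any real data that were fed through the recursion, is a function of $G_\infty$ (Theorem~\ref{thm:recall}). For a scalar parameter and a compactly supported start there is no third possibility (Corollary~\ref{cor}). Theorem~\ref{thm:grid} shows that the second behavior is approached faster than exponentially as atoms are added.

\subsection{BBM and asymptotic exchangeability}

The BBM is a martingale posterior in the sense of \cite{FHW}. When the locations are not moved, it is the process studied by Fortini and Petrone \cite{FP}. They prove that $G_\infty$ exists and that the observations are conditionally identically distributed \cite{BPR04}. Building on \cite{BPR13}, they also give conditions for $G_\infty$ to have a density. They summarize asymptotic exchangeability informally by saying that late observations are approximately i.i.d.\ given $G_\infty$.

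Asymptotic exchangeability concerns weak convergence of unconditional laws, and the examples in \cite{DLPR} warn against reading a de Finetti representation into it. As far as we know, whether that reading is literally correct for the BBM or the Newton algorithm has not been examined. The central limit theorems in \cite{FP} and \cite{FY} describe the limit given the past, in the weak topology. They do not allow the conditioning to be reversed.

\subsection{Exponential family kernels}

Except in Section~\ref{sec:finite}, we take densities with respect to a $\sigma$-finite measure $\lambda$ on a Euclidean Borel set $\mathcal Y$, of the form
$$
k(y\mid\theta)=e^{\theta\cdot T(y)}/Z(\theta),\qquad \theta\in\Theta\subset\mathbb R^d .
$$
Here $T$ is Borel and one-to-one, and $\Theta$ is the interior of the natural parameter space. We assume one of the following.
\begin{itemize}
\item[(K.1)] There is a vector $u\ne0$ such that $\Theta+\mathbb R_+u\subset\Theta$ and the image of $\lambda$ under $u\cdot T$ is absolutely continuous with respect to Lebesgue measure. We write $\bar t\le\infty$ for the essential supremum of $u\cdot T$, and delete from $\mathcal Y$ the null set where $u\cdot T\ge\bar t$.
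\item[(K.2)] The kernel is Poisson: $\lambda\{y\}=1/y!$, $T(y)=y$ and $Z(\theta)=\exp(e^\theta)$. Here we put $u=1$.
\end{itemize}
Condition (K.1) covers the normal kernel mixed over its mean, its variance or both, the multivariate normal location kernel, and the exponential, gamma and beta kernels.

The paper is arranged as follows. Section~\ref{sec:product} writes the BBM as a holomorphic infinite product. Section~\ref{sec:main} contains the main results. In Section~\ref{sec:ill} we apply them to examples from \cite{CW} and to count data, and Section~\ref{sec:summary} is a short discussion.

\section{The BBM as an infinite product}\label{sec:product}

Fix $\alpha>0$ and a distribution $G_0$ on $\Theta$, and put $\eta_m=1/(\alpha+m)$. Write $p_m(y)=\int k(y\mid\theta)\,dG_m(\theta)$, and $P_m$ for the corresponding distribution. For $m\ge1$, sample $y_m$ from $p_{m-1}$ and set
\begin{equation}\label{rec}
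dG_m(\theta)=\{1+\xi_m(\theta)\}\,dG_{m-1}(\theta),\qquad
\xi_m(\theta)=\eta_m\left[\frac{k(y_m\mid\theta)}{p_{m-1}(y_m)}-1\right].
\end{equation}
If $\alpha$ is the sample size and $G_0$ is the estimate from the data, this is the BBM with fixed locations. Moving locations are added in Section~\ref{sec:finite}. Almost surely $G_m$ converges weakly to a distribution $G_\infty$ on $\Theta$ \cite[Theorem 3.1]{FP}, and we write $P_\infty$ for its mixture.

The estimate may itself come from running (\ref{rec}) through data $x=(x_1,\dots,x_n)$. To cover this, let $\P_x$ be the law of the sequence when $y_{1:n}$ is set equal to $x$ and the later terms are sampled. Any $x$ for which the recursion is defined, meaning $p_{i-1}(x_i)<\infty$, is allowed. For $n=0$ we write $\P$. Also $\F_m=\sigma(y_{1:m})$, $\law$ denotes a law, and $\|P-P'\|=\sup_A|P(A)-P'(A)|$.

We use a standard form of the martingale convergence theorem, obtained from the $L^2$ theorem by stopping.

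\begin{theorem}[Martingale convergence]\label{thm:mart}
Let $(\xi_m)$ be adapted, with values in a separable Hilbert space and conditional means zero. If $\sum_m E(\|\xi_m\|^2\mid\F_{m-1})<\infty$ almost surely, then $\sum_m\xi_m$ and $\sum_m\|\xi_m\|^2$ converge almost surely.
\end{theorem}

\begin{lemma}\label{lem:pos}
For any kernel, if $G_0(A)>0$ then $\inf_m G_m(A)>0$, $\P_x$-almost surely.
\end{lemma}

\begin{proof}
Put $X_m=(\alpha+m)G_m(A)$. For $m\ge n$ we have $X_{m+1}=X_m+q$, where $q\in[0,1]$ has conditional mean $X_m/(\alpha+m)$. The digamma function $\psi$ is concave and $\psi(a+1)=\psi(a)+1/a$, so $\psi(X_m+q)\ge\psi(X_m)+q/X_m$. Hence $\psi(\alpha+m)-\psi(X_m)$ is a nonnegative supermartingale, and its paths are bounded. It dominates $-\log G_m(A)$ because $\psi'(a)>1/a$.
\end{proof}

Take $\theta_*\in\Theta$ in the support of $G_0$. Let $B$ be an open ball centered at $\theta_*$, so small that the concentric ball of three times the radius lies in $\Theta$. Define
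$$
D=\{z\in\mathbb C^d:\ \Re z\in B+\mathbb R_+u,\ Z(z)\neq0\}.
$$
This is a convex domain with the zeros of a holomorphic function removed, so it is connected. On $D$ the kernel $k(y\mid z)$ is holomorphic in $z$, and $\int k(y\mid z)\,d\lambda(y)=1$.

\begin{lemma}\label{lem:prod}
With $\P_x$-probability one, $\sum_m\xi_m$ and $\sum_m|\xi_m|^2$ converge locally uniformly on $D$. When they do, $M_m=\prod_{l\le m}(1+\xi_l)$ converges locally uniformly to a holomorphic function $M_\infty$, which vanishes exactly where one of the factors does.
\end{lemma}

\begin{proof}
Let $\bar\theta_m$ be the mean of $G_m$ conditioned on $B$. By Jensen's inequality,
$p_m(y)\ge G_m(B)\,e^{\bar\theta_m\cdot T(y)}/\sup_BZ$. Let $O$ be a ball with closure in $D$. For $z\in O$ the point $2\Re z-\bar\theta_m$ stays in a fixed compact subset of $\Theta$, so
$$
\int\frac{|k(y\mid z)|^2}{p_m(y)}\,d\lambda(y)\le
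\frac{Z(2\Re z-\bar\theta_m)\,\sup_BZ}{G_m(B)\,|Z(z)|^2}\le\frac{C}{G_m(B)} .
$$
By Lemma~\ref{lem:pos}, Theorem~\ref{thm:mart} applies to $(\xi_m)_{m>n}$ in the space of square integrable holomorphic functions on $O$. The norm of that space controls the supremum on compact subsets of $O$, which gives the first claim. The second follows from $\log(1+\xi)=\xi+O(|\xi|^2)$.
\end{proof}

Put $U_m=(\alpha+m)p_m$. Then $U_m-U_{m-1}$ is a mixture density, so $U_m(y)$ is strictly increasing in $m$ as long as it is finite. The factors can be written as
\begin{equation}\label{factor}
1+\xi_m=(1-\eta_m)\frac{F_{y_m,c_m}}{Z},\qquad
F_{y,c}(z)=Z(z)+c\,e^{z\cdot T(y)},\qquad c_m=\frac1{U_{m-1}(y_m)} .
\end{equation}
A zero of $F_{y,c}$ is never a zero of $Z$. Each observation therefore leaves zeros in $M_\infty$, if its factor has any, and later updates cannot remove them. We have to show that there are enough of these zeros, and that the infinitely many factors of another sequence cannot reproduce them.

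\section{Memory and conditional independence}\label{sec:main}

\subsection{Starts with infinite support}

We need the following explicit version of Schottky's theorem, from \cite[Theorem B]{Ahlfors}.

\begin{theorem}[Schottky--Ahlfors]\label{thm:schottky}
If $f$ is holomorphic on the unit disc and omits the values $0$ and $1$, then
$\log|f(\omega)|\le(7+\log^+|f(0)|)(1+|\omega|)/(1-|\omega|)$.
\end{theorem}

Assume (K.1) and fix $\theta\in B$. On the half-plane $z=\theta+\zeta u$, $\Re\zeta>0$, we have
$$
F_{y,c}(z)=Z_\theta(\zeta)+be^{t\zeta},\qquad t=u\cdot T(y),\quad b=c\,e^{\theta\cdot T(y)},
$$
where $Z_\theta(\zeta)=\int e^{\zeta t}\rho(t)\,dt$ for an integrable $\rho\ge0$ whose support has supremum $\bar t$. Let $S(t,b)$ be the set of zeros of $Z_\theta+be^{t\zeta}$ in $\Re\zeta>0$. By the Riemann--Lebesgue lemma, $Z_\theta$ tends to zero along each vertical line.

\begin{lemma}\label{lem:zeros}
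Assume (K.1), and consider pairs $(t,b)$ with $t<\bar t$ and $b>0$.
\begin{itemize}
\item[(a)] The zero sets of two distinct pairs have finite intersection.
\item[(b)] At most one pair has a finite zero set.
\item[(c)] The zero set of a given pair meets those of only countably many pairs.
\end{itemize}
\end{lemma}

\begin{proof}
(a) A common zero satisfies $be^{t\zeta}=b'e^{t'\zeta}$. So $t\ne t'$, and $\zeta$ belongs to an arithmetic progression on a vertical line. On that line $|be^{t\zeta}|$ is constant while $Z_\theta$ tends to zero.

(b) Suppose two distinct pairs, with $t\ge t'$, have finite zero sets. Put
$$
H(\zeta)=\frac{Z_\theta(\zeta)+be^{t\zeta}}{be^{t\zeta}-b'e^{t'\zeta}},\qquad\text{so that}\qquad
H(\zeta)-1=\frac{Z_\theta(\zeta)+b'e^{t'\zeta}}{be^{t\zeta}-b'e^{t'\zeta}} .
$$
For $R$ large, on $\Re\zeta>R$ the denominator is comparable in modulus to $e^{t\zeta}$, and $H$ omits $0$ and $1$. There is thus a constant $C$ with $\limsup_{s\to\infty}|H(a+\ii s)|\le C$ for every $a>R$. Since $t<\bar t$, there is $\epsilon>0$ with $\log|H(a)|\ge\epsilon a$ for all large real $a$.

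Take $\zeta_0=R+h+\ii s$ with $h>0$, and map the half-plane to the disc by $\omega=(\zeta-\zeta_0)/(\zeta+\bar\zeta_0-2R)$. At $\zeta=a\to\infty$ we have $(1+|\omega|)/(1-|\omega|)\sim a/h$. Theorem~\ref{thm:schottky} therefore gives
$\epsilon h\le7+\log^+|H(\zeta_0)|$.
Letting $s\to\infty$ yields $\epsilon h\le 7+\log^+C$ for every $h>0$, which is impossible.

(c) A zero set is countable and has no real point. If a given nonreal $\zeta$ belongs to $S(t',b')$, then $t'\Im\zeta\equiv\arg(-Z_\theta(\zeta))$ modulo $2\pi$. This leaves countably many $t'$, and each determines $b'$.
\end{proof}

For counts, coincidences can have positive probability and a different argument is needed.

\begin{lemma}\label{lem:poisson}
Assume (K.2), and fix $y\in\mathcal Y$ and $c>0$ with $(y,c)\ne(0,1)$. With $\P_x$-probability one, $F_{y,c}$ has a zero in $D$ that is not a zero of any $F_{y_m,c_m}$ with $(y_m,c_m)\neq(y,c)$.
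\end{lemma}

\begin{proof}
As $z$ ranges over $D$, $\omega=e^z$ ranges over the exterior of a disc, and $F_{y,c}=e^\omega+c\,\omega^y$. This entire function of $\omega$ has order one and is not a polynomial times an exponential. By Hadamard's factorization it has infinitely many zeros. They satisfy $\Re\omega=\log c+y\log|\omega|$, so along the large zeros $\Re\omega/|\omega|$ is nonzero and tends to zero. Hence $\omega/|\omega|$ takes infinitely many values. If $\nu(\omega)\le\infty$ is its order in the circle group, then $\sup\nu(\omega)=\infty$ over the large zeros.

Fix such a zero $\omega$. If it is also a zero for a different pair $(y',c')$, then $c\,\omega^y=c'\omega^{y'}$. This forces $y'\ne y$ and then $|y'-y|\ge\nu(\omega)$. For large $\nu(\omega)$ this excludes the first $n$ factors. For each $y'$ at most one $c'$ is possible, and $1/U_m(y')$ takes that value at no more than one time $\tau\ge n$. This $\tau$ is a stopping time and $(P_m\{y'\})_{m\ge n}$ is a nonnegative martingale, so
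$$
\P_x(\tau<\infty,\ y_{\tau+1}=y')=E(P_\tau\{y'\};\,\tau<\infty)\le P_n\{y'\}.
$$
The probability that $\omega$ is a zero of a factor with a different pair is thus at most $P_n\{y':|y'-y|\ge\nu(\omega)\}$. The infimum of this bound over $\omega$ is zero.
\end{proof}

\begin{lemma}\label{lem:inj}
For any $G_0$ there is a Borel set $\mathcal E\subset\mathcal Y^\infty$, with $\P_x(\mathcal E)=1$ for every $x$, on which $G_\infty$ and $M_\infty$ exist and the map $y_{1:\infty}\mapsto M_\infty$ is one-to-one.
\end{lemma}

\begin{proof}
We require of a sequence in $\mathcal E$ that the recursion is defined, that $G_m$ converges weakly, and that the series in Lemma~\ref{lem:prod} converge. Under (K.2) we also require the conclusion of Lemma~\ref{lem:poisson} for each of the countably many pairs, other than $(0,1)$, that can arise as $(y_m,c_m)$ along some sequence.

Under (K.1), let $Q$ be countable and dense in $B$. For $\theta\in Q$, write $(t_m,b_m)$ for the pair belonging to $(y_m,c_m)$. Call two pairs \emph{linked} if the zero set of some pair meets both of theirs. The relation is Borel, being the projection of a $\sigma$-compact set. We require that
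\begin{equation}\label{generic}
\begin{gathered}
\text{for each $\theta\in Q$ and each $l$, only finitely many $m$ have}\\
\text{$t_m=t_l$, or $(t_m,b_m)$ linked to $(t_l,b_l)$.}
\end{gathered}
\end{equation}
By Lemma~\ref{lem:zeros}(c), used twice, a pair is linked to countably many pairs. For $m>\max(l,n)$ the law of $t_m$ given $\F_{m-1}$ is continuous, so (\ref{generic}) holds $\P_x$-almost surely.

Now suppose two sequences in $\mathcal E$, the second marked by primes, have $M_\infty=M'_\infty$ and first differ at time $m$. We claim that $(y'_m,c'_m)\ne(y_l,c_l)$ for every $l$. This is clear for $l=m$. If $l\ne m$ and $y_l=y'_m$, then $U'_{m-1}=U_{m-1}$ and strict monotonicity give
$$
1/c_l=U_{l-1}(y_l)\ne U_{m-1}(y_l)=1/c'_m .
$$
Likewise $(y_m,c_m)\neq(y'_l,c'_l)$ for every $l$.

Under (K.2), one of the two pairs at time $m$, say the primed one, differs from $(0,1)$. Its factor then has a zero at which $M_\infty$ does not vanish, a contradiction.

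Under (K.1), only finitely many $l$ have $t_l=t'_m$. For each of them the equation $b_l=b'_m$ confines $\theta$ to a hyperplane or to the empty set, because $(y_l,c_l)\ne(y'_m,c'_m)$ and $T$ is one-to-one. The same holds with the sequences interchanged. So we can choose $\theta\in Q$ for which $(t'_m,b'_m)$ differs from every $(t_l,b_l)$, and $(t_m,b_m)$ differs from every $(t'_l,b'_l)$. By Lemma~\ref{lem:zeros}(b) and symmetry we may assume $S(t'_m,b'_m)$ is infinite. Each of its points gives a zero of $M'_\infty=M_\infty$, and so lies in some $S(t_l,b_l)$. By Lemma~\ref{lem:zeros}(a), infinitely many $l$ are needed. Their pairs are all linked to one another, contrary to (\ref{generic}).
\end{proof}

The draw $G_\infty$ shows $M_\infty$ only on the support of $G_0$, which is why the support matters.

\begin{definition}[Thick point]
A point $\theta_*\in\Theta$ is thick for $G_0$ if, on every sufficiently small ball centered at $\theta_*$, a real analytic function vanishing on the support of $G_0$ vanishes identically.
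\end{definition}

For $d=1$ the thick points are the limit points of the support in $\Theta$. For any $d$, a thick point exists if the support has positive Lebesgue measure.

\begin{theorem}\label{thm:recall}
Assume (K.1) or (K.2), and let $G_0$ have a thick point. There is a Borel map $\Phi$, depending only on $k$, $G_0$ and $\alpha$, such that for every $n\ge0$ and every data set $x$,
$$
\Phi(G_\infty)=(x_1,\dots,x_n,y_{n+1},y_{n+2},\dots)\qquad\P_x\text{-almost surely}.
$$
\end{theorem}

\begin{proof}
Center $B$ at a thick point. We have $dG_m=M_m\,dG_0$. Testing against continuous functions with compact support in $B$ shows that $dG_\infty=M_\infty\,dG_0$ on $B$, for every sequence in $\mathcal E$. If two such sequences have the same $G_\infty$, then by continuity $M_\infty=M'_\infty$ on the support of $G_0$ in $B$. By thickness they agree on $B$, and by the identity theorem on $D$. Lemma~\ref{lem:inj} now shows that $y_{1:\infty}\mapsto G_\infty$ is one-to-one on $\mathcal E$. A one-to-one Borel map between standard Borel spaces has a Borel image and a Borel inverse \cite[Corollary 15.2]{Kechris}.
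\end{proof}

The proof uses only the restriction of $G_\infty$ to $B$, and $B$ can be arbitrarily small.

\subsection{Starts with finite support}\label{sec:finite}

We now work under $\P$ and let $G_0$ have $r$ distinct atoms. Write $G_m=\sum_{j=1}^r w_{j,m}\delta_{\theta_{j,m}}$. The weights are updated as in (\ref{rec}), that is, $w_{j,m}=w_{j,m-1}\{1+\xi_m(\theta_{j,m-1})\}$. We treat two schemes.
\begin{itemize}
\item[(F.1)] The locations are fixed and $r\ge2$. The kernel is arbitrary, except that the densities $k(\cdot\mid\theta_j)$ are linearly independent.
\item[(F.2)] The kernel is $\N(y\mid\theta,\sigma^2)$ with $\sigma$ known, and for some $\beta>0$ and $\kappa\ge1/2$,
$$
\theta_{j,m}=\theta_{j,m-1}+\beta\,\eta_m\,w_{j,m-1}^{\kappa}\,
\frac{\partial_\theta k(y_m\mid\theta_{j,m-1})}{p_{m-1}(y_m)} .
$$
\end{itemize}
The two step sizes proposed in \cite{CW} correspond to $(\beta,\kappa)=(1,1)$ and $(\sigma^2,1/2)$.

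Let $v$ consist of $w_1,\dots,w_{r-1}$, together with the locations under (F.2). Let $V_0$ be the open set where all $r$ weights are positive, and $V\subset V_0$ the set where the locations are also distinct. Both schemes have the form
$$
v_m=v_{m-1}+\eta_m\,s(v_{m-1},y_m),
$$
where $s(v,y)$ has mean zero under the mixture $p$ determined by $v$. Let $\Sigma(v)$ be its covariance matrix.

Since $k(y\mid\theta_j)/p(y)\le1/w_j$, the function $s$ and its derivatives in $v$ are bounded under (F.1), and polynomially bounded in $y$ under (F.2), locally uniformly on $V_0$. So $\Sigma$ is smooth and $E|s|^4$ is locally bounded on $V_0$. Multiplied by $p$, the coordinates of $s$ are $w_j\{k(\cdot\mid\theta_j)-p\}$ for $j<r$, and under (F.2) also $\beta w_j^\kappa\partial_\theta k(\cdot\mid\theta_j)$. These functions are linearly independent on $V$, so $\Sigma$ is positive definite there.

The proof of Lemma~\ref{lem:pos} applies to each weight. Under (F.2), the increments of $\theta_{j,m}$ have variance at most $\beta^2\eta_m^2/\sigma^2$. Hence $v_m\to v_\infty\in V_0$ almost surely.

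We localize as follows. Given a compact subset $K$ of an open set in $V_0$, choose $\delta>0$ so that the closed $2\delta$-neighborhood of $K$ lies in that open set. When $v_m\in K$, let $\tau$ be the first $l\ge m$ with $|v_l-v_m|>\delta$. The maximal inequality gives
\begin{equation}\label{exit}
\P(\tau<\infty\mid\F_m)\le C\sum_{l>m}\eta_l^2\le C/m .
\end{equation}

\begin{lemma}\label{lem:collide}
Under (F.2) the atoms do not collide, even in the limit. That is, $v_m\in V$ for all $m\le\infty$, almost surely.
\end{lemma}

\begin{proof}
Fix $i\neq j$. If $v_m\in V$, then $p_m(y_{m+1})(\theta_{i,m+1}-\theta_{j,m+1})$ is an analytic function of $y_{m+1}$, and by linear independence it is not identically zero. So almost surely $v_m\in V$ for all finite $m$.

Put $X_m=(w_{i,m}-w_{j,m})+\ii(\theta_{i,m}-\theta_{j,m})\ne0$. The two components are updated by the same function of $(w,\theta)$. For $\theta$ between $\theta_i$ and $\theta_j$ we have $k(y\mid\theta)\le C\{k(y\mid\theta_i)+k(y\mid\theta_j)\}$, locally uniformly in the locations. The mean value theorem therefore gives $X_{m+1}=X_m(1+\epsilon_{m+1})$, where $\epsilon_{m+1}$ has conditional mean zero and
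$$
|\epsilon_{m+1}|\le C(v_m)\,\eta_{m+1}(1+y_{m+1}^2),
$$
with $C(\cdot)$ locally bounded on $V_0$. By Theorem~\ref{thm:mart}, $\prod_m(1+\epsilon_m)$ converges to a nonzero limit. Thus $X_\infty\ne0$.

It remains to exclude equal limiting locations with unequal weights. Such points lie in the open set $O\subset V_0$ where the increment of $\theta_i-\theta_j$ has positive variance. We use a variance argument of the kind that excludes atoms of urn limits; see \cite{Pemantle}. Take a compact $K\subset O$ and $v_m\in K$, and let $Y$ be the value of $\theta_i-\theta_j$ at time $\tau\le\infty$. Given $\F_m$, for large $m$, the variance of $Y$ is at least $c/m$ by (\ref{exit}). Its fourth central moment is at most $C/m^2$ by the Burkholder and Minkowski inequalities. If $Y'$ is a conditionally independent copy, the Cauchy--Schwarz inequality gives
$$
2\,\P(Y\ne0\mid\F_m)\ge\P(Y\ne Y'\mid\F_m)\ge
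\frac{[E\{(Y-Y')^2\mid\F_m\}]^2}{E\{(Y-Y')^4\mid\F_m\}}\ge c'>0 .
$$
So $\P(\theta_{i,\infty}=\theta_{j,\infty}\mid\F_m)\le1-c'/2+C/m$ on $\{v_m\in K\}$. By L\'evy's zero--one law, a collision with $v_\infty$ interior to $K$ has probability zero. Countably many such interiors cover $O$.
\end{proof}

Put $\Gamma_m(v)=\N(v,\eta_m\Sigma(v))$. We need the predictive normal approximation of \cite{FP,FY} in total variation. The proof is Lindeberg's replacement method, as used for martingales in \cite{Bolthausen}.

\begin{lemma}\label{lem:tv}
Under (F.1) or (F.2), $\|\law(v_\infty\mid\F_m)-\Gamma_m(v_m)\|\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix a compact $K\subset V$, a point $v$ within $\delta$ of $K$, and a large $l$. Put $v'=v+\eta_{l+1}s(v,y)$, with $y$ drawn from the mixture at $v$. The affine map taking $\Gamma_l(v)$ to $\N(0,I)$ takes $\Gamma_{l+1}(v')$ to $\N(\mu,I+\Lambda)$, where
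$$
\mu=\eta_{l+1}\eta_l^{-1/2}\Sigma(v)^{-1/2}s,\qquad
\Lambda=(1-\eta_{l+1})\Sigma(v)^{-1/2}\Sigma(v')\Sigma(v)^{-1/2}-I .
$$
On $A=\{|s|\le\sqrt l\}$ we have $|\mu|\le C|s|/\sqrt l\le C$ and $|\Lambda|\le C(1+|s|)/l\le1/2$. With $\phi$ the standard normal density, Taylor's theorem in $L^1$ writes the density of $\N(\mu,I+\Lambda)$ as
$$
\phi-\mu\cdot\nabla\phi+\tfrac12\operatorname{tr}\{(\mu\mu^{\top}+\Lambda)\nabla^2\phi\}
+O(|\mu|^3+|\mu||\Lambda|+|\Lambda|^2).
$$
The fourth moment bound and a second order expansion of $\Sigma$ show that each of
$$
\P(A^c),\qquad E(\mu;A),\qquad E(\mu\mu^\top;A)-\eta_{l+1}I,\qquad E(\Lambda;A)+\eta_{l+1}I
$$
is $O(l^{-2})$. Hence $\|E\,\Gamma_{l+1}(v')-\Gamma_l(v)\|\le Cl^{-3/2}$. Summing up to time $N\wedge\tau$ gives, on $\{v_m\in K\}$ and for large $m$,
$$
\big\|E\{\Gamma_{N\wedge\tau}(v_{N\wedge\tau})\mid\F_m\}-\Gamma_m(v_m)\big\|\le Cm^{-1/2}.
$$
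On $\{\tau=\infty\}$, $\Gamma_N(v_N)$ converges weakly to the point mass at $v_\infty$. Total variation is lower semicontinuous under weak convergence, so with (\ref{exit}) we obtain $\|\law(v_\infty\mid\F_m)-\Gamma_m(v_m)\|\le Cm^{-1/2}$ on $\{v_m\in K\}$. Finally $v_\infty\in V$, by Lemma~\ref{lem:collide} under (F.2), and we let $K$ increase to $V$.
\end{proof}

\begin{theorem}\label{thm:finite}
Assume (F.1) or (F.2). For every $m$, the law of $y_{1:m}$ given $G_\infty$ almost surely has a density with respect to $\lambda^{\otimes m}$. For every $j\ge1$,
$$
E\,\big\|\law(y_{m+1},\dots,y_{m+j}\mid G_\infty)-P_\infty^{\otimes j}\big\|\to0\qquad\text{as }m\to\infty .
$$
\end{theorem}

\begin{proof}
Let $A$ be null for the product of $\lambda^{\otimes m}$ and Lebesgue measure. Almost surely its section at $y_{1:m}$ is Lebesgue null. Lemma~\ref{lem:tv} then gives $\P\{(y_{1:m},v_\infty)\in A\mid\F_l\}\to0$ as $l\to\infty$, so the event has probability zero. Thus $(y_{1:m},v_\infty)$ has a joint density. Since $G_\infty$ is a function of $v_\infty$, the first claim follows.

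Write $Y=(y_{m+1},\dots,y_{m+j})$. We have
$$
E\,\|\law(Y\mid\F_m,v_\infty)-\law(Y\mid\F_m)\|
=E\,\|\law(v_\infty\mid\F_{m+j})-\law(v_\infty\mid\F_m)\|,
$$
because both sides are the expected distance between $\law(Y,v_\infty\mid\F_m)$ and the product of its marginals. The right side tends to zero by Lemma~\ref{lem:tv}, since $\sqrt m\,(v_{m+j}-v_m)\to0$ in probability and $\Sigma(v_m)$ has a positive definite limit. Also $\|P_m-P_\infty\|\to0$ almost surely. Coupling one coordinate at a time therefore gives $E\|\law(Y\mid\F_m)-P_\infty^{\otimes j}\|\to0$. This proves the second claim with conditioning on $(\F_m,v_\infty)$, and Jensen's inequality passes it to $G_\infty$.
\end{proof}

\begin{corollary}[Dichotomy]\label{cor}
Let $d=1$, assume (K.1) or (K.2), and run (\ref{rec}) from a $G_0$ with compact support in $\Theta$. Then $E\|\law(y_m\mid G_\infty)-P_\infty\|\to0$ if and only if the support is finite. Otherwise $y_{1:\infty}$ is almost surely a function of $G_\infty$.
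\end{corollary}

\begin{proof}
A single atom gives an i.i.d.\ sequence. For any other finite support (F.1) holds, since a nontrivial sum of real exponentials has finitely many real zeros. An infinite compact support has a limit point, so Theorem~\ref{thm:recall} applies, and the distance is at least $1-\sup_yP_\infty\{y\}>0$ for every $m$.
\end{proof}

\subsection{Starts with many atoms}

In practice a continuous start is replaced by a grid. By Theorem~\ref{thm:finite} each observation then has a conditional density. For the normal kernel we show that this density is extremely narrow when the grid is large, wherever the atoms are and whatever their weights.

\begin{theorem}\label{thm:grid}
Run (\ref{rec}) with the kernel $\N(y\mid\theta,1)$. Fix $\alpha$, $L$, $m$ and $\gamma<1/2$, and let $\hat y_m$ be a median of $\law(y_m\mid G_\infty)$. Then
$$
\P\big\{|\hat y_m-y_m|>(\log r)^{-\gamma r}\big\}\to0\qquad\text{as }r\to\infty,
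$$
uniformly over all $G_0$ that consist of $r$ distinct atoms in $[-L,L]$.
\end{theorem}

\begin{proof}
We use Lebesgue densities. For every start in $[-L,L]$ we have $p_l(y)\ge\phi(|y|+L)$, while $|k(y\mid z)|=e^{(\Im z)^2/2}\phi(y-\Re z)$. The proof of Lemma~\ref{lem:prod}, applied on the disc of radius $2R$ with $R\ge1$, gives
\begin{equation}\label{tail}
E\sup_{|z|\le R}\Big|\sum_{l>N}\xi_l(z)\Big|^2+E\sum_{l>N}\sup_{|z|\le R}|\xi_l(z)|^2\le\frac{e^{CR^2}}{N+1}\qquad(N\ge0),
\end{equation}
where $C$ depends only on $\alpha$ and $L$. So $M_\infty$ is entire. Since $\log|1+\xi|\le\Re\xi+|\xi|^2/2$, we get $E\log^+\sup_{|z|\le R}|M_\infty|\le2e^{CR^2}$. Take $R^2=(\log r)/(2C)$. Then $\sup_{|z|\le R}|M_\infty|\le e^r$ with probability at least $1-2r^{-1/2}$.

Let $\Pi$ be the polynomial of degree less than $r$ that interpolates $M_\infty(\theta_j)=w_{j,\infty}/w_{j,0}$ at the atoms. It is a function of $G_\infty$. Hermite's formula reads
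$$
M_\infty(z)-\Pi(z)=\frac1{2\pi\ii}\oint_{|\zeta|=R}\frac{M_\infty(\zeta)}{\zeta-z}\prod_{j=1}^r\frac{z-\theta_j}{\zeta-\theta_j}\,d\zeta .
$$
So for each fixed $\varrho$, with probability tending to one,
\begin{equation}\label{interp}
\sup_{|z|\le\varrho}|M_\infty-\Pi|\le e_r:=2e^r\Big(\frac{\varrho+L}{R-L}\Big)^r=(\log r)^{-(1/2-o(1))r}.
\end{equation}

The $m$th factor has a simple zero at $z_m=y_m+\{2\log(c_m/\sqrt{2\pi})+2\pi\ii\}^{1/2}$, where we take the root in the first quadrant. Squaring $z_m-y_m$ and taking imaginary parts gives
\begin{equation}\label{decode}
y_m=\Re z_m-\pi/\Im z_m .
\end{equation}
Almost surely no two factors share a zero. Indeed, the countably many zeros of the earlier factor are nonreal, and leave only countably many values for the later observation. So $z_m$ is a simple zero of $M_\infty$.

We next show that $z_m$ can be told apart from the other zeros. By compactness it is enough to prove the theorem along a sequence of starts with $r\to\infty$ that converges weakly to some $G_0^*$. For fixed $N\ge m$, the joint density of $y_{1:N}$ and the pair $(z_m,M_N)$ converge pointwise in $y_{1:N}$ to their counterparts under $G^*_0$. Here entire functions carry the topology of locally uniform convergence. Scheff\'e's theorem and (\ref{tail}) then show that $(z_m,M_\infty)$ converges in law to its counterpart $(z_m^*,M_\infty^*)$.

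Lemma~\ref{lem:inj} holds for every start, so $z_m^*$ is almost surely a Borel function of $M_\infty^*$. Choose continuous maps $\Psi_j$ with $\Psi_j(M_\infty^*)\to z_m^*$ in probability. By (\ref{interp}), if $j=j(r)\to\infty$ slowly enough, then $\tilde z=\Psi_j(\Pi)$ satisfies $\tilde z-z_m\to0$ in probability. Let $\hat z$ be a zero of $\Pi$ nearest to $\tilde z$.

Fix $\epsilon>0$. Since $z_m^*$ is a simple zero, there is $\delta>0$ such that, for large $r$ and with probability at least $1-\epsilon$,
$$
|z_m|<1/\delta,\qquad\Im z_m>2\delta,\qquad |M_\infty(z)|\ge\delta|z-z_m|\ \text{ for }|z-z_m|\le\delta .
$$
Suppose also that (\ref{interp}) holds with $\varrho=\delta+1/\delta$, and that $|\tilde z-z_m|<\delta/4$. By Rouch\'e's theorem $\Pi$ has a zero in the disc $|z-z_m|\le\delta$, and every such zero is within $e_r/\delta$ of $z_m$. Hence $|\hat z-z_m|\le e_r/\delta$. Substituting $\hat z$ in (\ref{decode}) gives a function of $G_\infty$ that is within $\frac12(\log r)^{-\gamma r}$ of $y_m$ with probability tending to one. Whenever the conditional probability of this event exceeds $1/2$, the conditional median is within the same distance of that function. The result follows.
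\end{proof}

\section{Illustrations}\label{sec:ill}

\subsection{Normal mixtures from the NPMLE}

The simulations in \cite{CW} use a normal kernel with known variance, start from the NPMLE, and update both weights and locations. This is scheme (F.2). By Lemmas~\ref{lem:pos} and~\ref{lem:collide}, almost every draw has exactly as many atoms as the NPMLE. By Theorem~\ref{thm:finite}, it is correct to regard a block of late imputed values as approximately a random sample from the drawn mixture.

\subsection{Exponential mixtures from the Newton algorithm}

For squared log-returns, \cite{CW} uses an exponential kernel. The data are put in random order, the Newton algorithm is run through them, and the recursion is continued with imputed values. Suppose the data are positive, the initial guess has a density, and the steps are $1/(\alpha+m)$ throughout. Then (K.1) holds with $T(y)=-y$ and $\theta$ the rate. By Theorem~\ref{thm:recall}, one exact draw determines the data, the order in which they were put, and all the imputed values.

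In particular, different orderings of the data give mutually singular laws for $G_\infty$. So do two data sets of the same size that are not rearrangements of each other, even after averaging over orderings. In a Bayesian mixture model with this kernel the likelihood is positive, and all posteriors are equivalent to the prior.

\subsection{Counts}

Take the Poisson kernel and a start with a density. By the strong law for martingale differences, the relative frequency of each integer $y$ in the sequence converges to $P_\infty\{y\}$. These frequencies determine $G_\infty$, since their generating function gives the Laplace transform of the distribution of the Poisson mean. Theorem~\ref{thm:recall} therefore says that this sequence of integers is determined by its own limiting frequencies. Its tail $\sigma$-field contains every event, up to null sets. If the terms on any set of indices of density zero are erased or altered, they can all be restored.

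Here $\|P_m-P_\infty\|\to0$ almost surely, by Scheff\'e's theorem. This property is suggested in \cite{DLPR} as a strengthening of asymptotic exchangeability. The example shows that it can hold while the sequence has no randomness left given $P_\infty$.

\section{Summary and Discussion}\label{sec:summary}

We have described the law of the imputed observations given a BBM draw. Each update multiplies the mixing distribution by a holomorphic factor, and the zeros of the product record the whole sequence. A start with a thick point exposes the product completely. A finite start exposes finitely many coordinates, and the remaining updates smooth them enough to restore, asymptotically, the conditional independence of the BB.

The recovery results concern exact arithmetic. In Theorem~\ref{thm:grid} the number of atoms grows with $\alpha$ fixed, and we make no claim that the interpolation is numerically stable or that the rate is optimal. We have not treated infinite supports without a thick point, such as the integers, or the variant in \cite{CW} that also updates a common variance.

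\end{document}
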